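# A Spectral Gap Law for Safeguarded Deep Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned solvers often accept the output of a network only after it passes an optimality check. However, the analyses of such checks describe the worst accepted network and do not say what the best one can gain. In this work, we answer that question for the Propagation and Optimization based Deep Model (PODM) of Liu et al., including its nonconvex $\ell_p$-regularized model. On the one hand, we compute the best local rate exactly. For a scalar metric and relative tolerance $\sigma$, list the Hessian eigenvalues in increasing order and stop at the first ratio of at least $(1+\sigma)/(1-\sigma)$. The best rate is the *smallest* of the optimal contraction factors of the listed modes, and shallow ReLU networks approach it. For differentiable networks, the best rate is the *geometric mean* of the same factors. On the other hand, we determine the necessary depth for quadratic models. When all consecutive ratios stay a fixed distance below the threshold, the usual order $\kappa\log(1/\varepsilon)$ drops to $\kappa+\log(1/\varepsilon)$, and this order is optimal.

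## 1 Introduction

Since the work of Gregor and LeCun [2], many solvers in learning and vision have placed trained networks inside their iterations. Such a network may behave badly on new data, so its output is often tested before use. In PODM [1], a proposal is accepted when a first-order residual is small relative to the step.

A test that excludes harmful networks also restricts helpful ones. This leads to the question studied here: *how fast can PODM converge with the best network that always passes its check?* The question concerns the regime reported in [1], where the check is satisfied throughout the experiment and fast convergence is observed.

One might expect that the best network merely lengthens each step by the permitted fraction, so that the smallest Hessian eigenvalue still sets the rate. We show that this holds only when the smallest eigenvalue is well separated from the larger ones. Otherwise a network can use its tolerance to pass the error from slow modes to faster ones.

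### 1.1 Our Contributions

- We give a closed formula for the best local rate of PODM over all networks. It is determined by the first large multiplicative gap in the Hessian spectrum (Theorem 1).
- We give a second closed formula for networks that are differentiable at the solution. The two formulas separate ReLU networks from all smooth ones. In dimension $n$, the numbers of stages per digit of accuracy can differ by a factor of order $n/\log n$.
- For quadratic models, we prove upper and lower bounds on the necessary depth, with constants independent of the dimension (Theorem 2).

## 2 Existing Safeguarded Iterations: Guarantees for the Worst Case

The related works fall into two categories.

The first category concerns convergence in spite of errors. The check in [1] is a relative error criterion of the type used by Solodov and Svaiter [6]. Worst-case rates under such criteria are studied in [7, 8]. The learned solvers in [3, 4] converge for every network, and [5] describes the learned modifications that preserve linear convergence. These results do not determine the best rate that a given check permits.

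The second category concerns switched linear systems. After linearization, our two rates become the feedback stabilization radius and the lower spectral radius of a ball of matrices. Stanford and Urbano [9] observed that these quantities can differ. For general finite sets of matrices, the associated decision problems are undecidable [10], and the general lower bounds on the first quantity use singular values and determinants [10, 11]. Bochi and Morris [12] express the limit inferior of the second, under perturbation of the set, through the lower spectral radius of an exterior power. We evaluate both quantities exactly for our matrix balls, in every dimension. To our knowledge these formulas are new.

Several of our tools have earlier sources. Exterior powers and the exchange of contracting directions are used in [12]. Invariant quadratic cones at spectral gaps are standard for inertial manifolds [13], and the transfer of a solution between nearby modes appears in [14]. The semigroup argument behind Proposition 2 is classical in geometric control [15].

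## 3 Our Spectral Building-Blocks

We consider
$$\min_{x\in\mathbb R^n}\Phi(x):=f(x)+g(x),\qquad g(x)=\nu\|x\|_p^p,$$
where $\nu\ge0$ and $0\le p\le1$. For $p=0$, the penalty counts nonzero entries. The function $f$ is convex and $C^2$, and its gradient is $L_f$-Lipschitz.

**The Iteration:** Fix a symmetric matrix $H\succ0$ and numbers $\mu>0$, $0<c<\mu/2$ and $0<\gamma<1/(L_f+\mu)$. A *network* is any sequence of maps $\mathcal A^l:\mathbb R^n\to\mathbb R^n$. From $x=x^{l-1}$, PODM computes
$$w=\mathcal A^l(x),\qquad \tilde x=\arg\min_u\{f(u)+\langle u-w,H(u-w)\rangle\},$$
$$z=\tilde x-\gamma\big(\nabla f(\tilde x)+\mu(\tilde x-x)\big),\qquad y\in\operatorname{prox}_{\gamma g}(z).$$
After substituting $z$, the error function of [1] reads
$$\psi=\nabla f(y)+\frac{z-y}{\gamma}+\Big(\frac\mu2I+H\Big)(y-x).\tag{1}$$
The stage is *accepted*, and $x^l=y$, if $\|\psi\|\le c\|y-x\|$. Otherwise PODM falls back on a proximal gradient step.

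**Regular Points:** For $\nu>0$, the proximal map acts coordinatewise and has a threshold $t_0>0$. It vanishes for $|t|<t_0$. For $|t|>t_0$ it is single-valued, nonzero and smooth, with positive derivative. For $0<p<1$ this follows from [16, Theorem 1], and the cases $p=0,1$ are hard and soft thresholding.

Given $x^*$, put $z^*=x^*-\gamma\nabla f(x^*)$. Let $S$ be the coordinate subspace of the support of $x^*$, or $S=\mathbb R^n$ if $\nu=0$. We call $x^*$ *regular* if:

1. $x^*\in\operatorname{prox}_{\gamma g}(z^*)$ and, when $\nu>0$, no $|z_i^*|$ equals $t_0$;
2. $S\ne\{0\}$, and the Hessian $Q$ of $\Phi|_S$ at $x^*$ is positive definite.

Let $M$ be the principal submatrix of $\mu I/2+H$ on $S$. We assume $QM=MQ$. This always holds for scalar $H$, the choice made for sparse coding in [1].

**The Slow Cluster:** Let $v_i$ be common orthonormal eigenvectors of $Q$ and $M$, with eigenvalues $\lambda_i$ and $m_i$. Define
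$$a_i=\frac{m_i-c}{\lambda_i+m_i-c},\qquad b_i=\frac{m_i+c}{\lambda_i+m_i+c},$$
so that $0<a_i<b_i<1$. The *slow cluster* $\mathcal C$ consists of the indices $i$ for which $(a_i,b_i)$ lies in the rightmost connected component of $\bigcup_j(a_j,b_j)$. With $k=|\mathcal C|$, put
$$\rho_*=\min_{i\in\mathcal C}a_i,\qquad \bar\rho=\Big(\prod_{i\in\mathcal C}a_i\Big)^{1/k}.\tag{2}$$
Note that $b_i\le\rho_*$ for $i\notin\mathcal C$.

For scalar $H$, write $M=mI$ and $\sigma=c/m$, and order $\lambda_1\le\lambda_2\le\cdots$. Consecutive intervals overlap exactly when
$$\frac{\lambda_{i+1}}{\lambda_i}<\frac{1+\sigma}{1-\sigma}.\tag{3}$$
Thus $\mathcal C=\{1,\dots,k\}$, where $k$ is the first index at which Eq. (3) fails, or $k=\dim S$ if it never fails. In this case $\rho_*=(m-c)/(\lambda_k+m-c)$.

**The Linearized Check:** A pair $(x,y)\in S\times S$ is *admissible* if
$$\|Qy+M(y-x)\|\le c\|y-x\|.\tag{4}$$
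A sequence is admissible if its consecutive pairs are. A map $Y$ is admissible if every pair $(x,Y(x))$ is.

In the basis $(v_i)$, the difference of the squares of the two sides of Eq. (4) is $\sum_is_i(y_i-a_ix_i)(y_i-b_ix_i)$, where $s_i=(\lambda_i+m_i)^2-c^2$. Multiply the $i$-th coordinate by $\sqrt{s_i}$. In these *scaled coordinates*, admissibility becomes
$$\sum_i(y_i-a_ix_i)(y_i-b_ix_i)\le0,\quad\text{i.e.,}\quad\|y-Ox\|\le\|Rx\|.\tag{5}$$
Here $O$ and $R$ are diagonal, with entries $o_i=(a_i+b_i)/2$ and $r_i=(b_i-a_i)/2$.

Finally, set $d_i=a_i$ for $i\in\mathcal C$ and $d_i=b_i$ otherwise. Let $D=\operatorname{diag}(d_i)$. In scaled coordinates, define
$$V(x)=x^\top Jx:=\sum_{i\in\mathcal C}\frac{b_i-a_i}{d_i}x_i^2-\sum_{i\notin\mathcal C}\frac{b_i-a_i}{d_i}x_i^2.$$

## 4 The Best Rates of Safeguarded Deep Propagation

We first solve the linearized problem and transfer the answer to PODM. Then we discuss finite depth. All proofs are in the supplemental materials below.

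### 4.1 Local Convergence: Exact Rates for ReLU and Smooth Networks

The first result limits what any network can do.

**Proposition 1.** *(i) Every admissible sequence satisfies $V(x^l)\ge\rho_*^{2l}V(x^0)$.*

*(ii) Suppose $\Pi_0=I,\Pi_1,\dots$ are matrices such that $(\Pi_lx)_l$ is admissible for every $x$. Then their principal blocks on $\mathcal C$ satisfy $|\det(\Pi_l)_{\mathcal{CC}}|\ge\bar\rho^{\,kl}$.*

This determinant is unchanged by rescaling the coordinates. Hence $\|\Pi_l\|\ge\bar\rho^{\,l}$ for every Euclidean norm in which the $v_i$ are orthogonal.

To match these bounds, we must move error between modes. On $\mathbb R^{\mathcal C}$, call a matrix *strict* if it has the form $O+UR$ with $\|U\|<1$. Strict matrices are admissible by Eq. (5).

**Proposition 2.** *Some nonempty product $P$ of strict matrices is invertible and permutes the $k$ coordinate axes of $\mathbb R^{\mathcal C}$ in a single cycle.*

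With linear maps, every component of the error can therefore visit all modes of the cluster in turn. A nonlinear map can do more, because it can collect the whole error in the fastest of these modes.

**Proposition 3.** *For every $\rho>\rho_*$, there is a periodic sequence of admissible maps $Y_l$ and a constant $K$ such that*
$$\|Y_l\circ\dots\circ Y_1(x)\|\le K\rho^l\|x\|\qquad\text{for all }x\text{ and }l.$$
*Each map has the form $W_0x+W_2(W_1x)_+$, where $W_1$ has at most $2k$ rows. If $\rho>\bar\rho$, the maps can be chosen linear.*

We say that a network *attains* $\rho\in(0,1)$ at $x^*$ if there are $K,\delta>0$ with the following property. From every $x^0\in S$ with $\|x^0-x^*\|\le\delta$, all stages are accepted and
$$\|x^l-x^*\|\le K\rho^l\|x^0-x^*\|\qquad\text{for all }l.$$

**Theorem 1.** *(The Spectral Gap Law) Suppose $x^*$ is regular and $QM=MQ$.*

1. *The infimum of the rates attained by arbitrary networks is $\rho_*$. It is the same if each $\mathcal A^l$ must be a ReLU network with one hidden layer of width at most $4n$.*
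2. *The infimum over networks whose maps are differentiable at $x^*$ is $\bar\rho$. It is the same if each $\mathcal A^l$ must be affine.*

Thus wider, deeper or discontinuous stages cannot improve on shallow ReLU stages. For scalar $H$, we have $\rho_*<\bar\rho$ whenever the slow cluster contains two different eigenvalues.

### 4.2 Finite Depth: An Additive Complexity Bound

Now let $g=0$, let $f$ be quadratic with Hessian $Q\succ0$, and let $H$ be scalar. Let $N(\varepsilon)$ be the least $N$ for which some network, from every $x^0$, has its first $N$ stages accepted and achieves
$$\Phi(x^N)-\min\Phi\le\varepsilon\big(\Phi(x^0)-\min\Phi\big).$$

**Theorem 2.** *(Necessary and Sufficient Depth) Choose $1<\tau<(1+\sigma)/(1-\sigma)$ with $\lambda_{i+1}\le\tau\lambda_i$ for all $i<k$. There is $K$, depending only on $\sigma$ and $\tau$, such that for $0<\varepsilon\le1/4$,*
$$\max\Big\{\frac{\log(1/\varepsilon)}{2\log(1/\rho_*)},\frac{m-c}{2\lambda_1}\Big\}\le N(\varepsilon)\le\frac{\log(1/\varepsilon)}{2\log(1/\rho_*)}+K\Big(\frac m{\lambda_1}+\log\frac{2\lambda_k}{\lambda_1}\Big).$$
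*Networks that are differentiable at the minimizer need at least $\log(1/\varepsilon)/(2\log(1/\bar\rho))$ stages.*

Fix $\sigma$ and $\tau$, take $m$ comparable to $\lambda_n$, and put $\kappa=\lambda_n/\lambda_1$. If $k=n$, then $N(\varepsilon)=\Theta(\kappa+\log(1/\varepsilon))$. If $k=1$, then $N(\varepsilon)=\Theta(\kappa\log(1/\varepsilon))$, as for the exact proximal point method.

## 5 Illustrative Examples

In the first two examples, $g=0$, $\mu=7/4$, $H=\mu I/2$ and $c=3/4$. Then $a_i=1/(1+\lambda_i)$, and the threshold in Eq. (3) is $5/2$.

**ReLU versus Smooth Networks:** Let the spectrum be $\{1,1/2,\dots,1/n\}$. All modes lie in the slow cluster, and $\prod_ia_i=1/(n+1)$.

| Method | Optimal rate | Asymptotic stages per digit |
|---|---|---|
| Exact proximal point, parameter $m$ | $7n/(7n+4)$ | $\Theta(n)$ |
| Differentiable networks | $(n+1)^{-1/n}$ | $\Theta(n/\log n)$ |
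| ReLU or arbitrary networks | $1/2$ | $\Theta(1)$ |

**More Curvature Can Hurt:** The spectrum $\{1,2,4\}$ has $\rho_*=1/5$. Raising the middle eigenvalue to $4$ opens a gap and gives $\rho_*=1/2$.

**Another Safeguard:** The smooth scheme in [4] uses $y=x-\beta(\nabla f(x)+\Delta)$ with $\|\Delta\|\le\sigma\|\nabla f(x)\|$. Take $0<\sigma<1$ and a positive definite quadratic with $\beta(1+\sigma)\lambda_n<1$. The condition is then Eq. (5), with $a_i=1-\beta(1+\sigma)\lambda_i$ and $b_i=1-\beta(1-\sigma)\lambda_i$. Propositions 1–3 use only Eq. (5), so the formulas in Eq. (2) and the threshold in Eq. (3) also hold for that scheme.

**Why Theorem 1 Is Local:** For nonconvex $g$, the check alone does not ensure global convergence. Take $f(x)=(x-8)^2/2$, $g=20\|x\|_0$, $\gamma=1/4$, $\mu=1$, $H=1/2$ and $\mathcal A^l(x)=-2x$. The proximal threshold is $\sqrt{10}$. From $x=0$ we get $(\tilde x,z,y)=(4,4,4)$, and from $x=4$ we get $(0,3,0)$. Both stages have $\psi=0$, so PODM cycles through the noncritical point $4$.

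Theorem 1 of [1] therefore needs a further hypothesis. Its proof treats a stationary point of a subproblem as a global minimizer. We do not use that theorem.

## 6 Conclusions

This paper determined the best local rates that the PODM check permits, both for arbitrary networks and for differentiable ones. Both rates depend only on the modes before the first spectral gap.

Our networks depend on the instance, and we make no claim that training will find them. The bound for differentiable networks concerns guarantees that are uniform in the starting point. Noncommuting metrics, weights shared across stages, and deliberate use of the fallback step are not covered.

## Supplemental Materials

### A Proofs for the Linearized Check

Throughout this part we use scaled coordinates.

*Proof of Proposition 1.* For either value of $d_i$, expansion gives
$$J_{ii}(y_i^2-d_i^2x_i^2)+2(y_i-a_ix_i)(y_i-b_ix_i)=\frac{a_i+b_i}{d_i}(y_i-d_ix_i)^2.$$
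Sum over $i$ and use Eq. (5). Since also $J_{ii}(d_i^2-\rho_*^2)\ge0$ for every $i$, each admissible pair satisfies
$$V(y)\ge V(Dx)\ge\rho_*^2V(x).\tag{6}$$
This proves (i).

For (ii), let $X_l$ consist of the columns of $\Pi_l$ indexed by $\mathcal C$, and put $G_l=X_l^\top JX_l$. Write $J_{\mathcal C}$ and $D_{\mathcal C}$ for the blocks of $J$ and $D$ on $\mathcal C$. Then $G_0=J_{\mathcal C}\succ0$.

Suppose $G_{l-1}\succ0$. Let $X_+$ and $X_-$ be the rows of $|J|^{1/2}X_{l-1}$ inside and outside $\mathcal C$, where $X_-$ may be empty. We have $G_{l-1}=X_+^\top X_+-X_-^\top X_-$. Thus $X_+$ is invertible, and $Z=X_-X_+^{-1}$ has norm less than $1$. Put $\tilde Z=\rho_*ZD_{\mathcal C}^{-1}$. The first inequality in Eq. (6), together with $d_i\le\rho_*$ outside $\mathcal C$, gives
$$G_l\succeq X_+^\top D_{\mathcal C}^2X_+-\rho_*^2X_-^\top X_-=X_+^\top D_{\mathcal C}(I-\tilde Z^\top\tilde Z)D_{\mathcal C}X_+.$$
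Since $D_{\mathcal C}\succeq\rho_*I$, we have $\tilde Z\tilde Z^\top\preceq ZZ^\top\prec I$. Hence $G_l\succ0$. Applying the identity $\det(I-Z^\top Z)=\det(I-ZZ^\top)$ to both $Z$ and $\tilde Z$ yields
$$\det G_l\ge(\det D_{\mathcal C})^2(\det X_+)^2\det(I-Z^\top Z)=\bar\rho^{\,2k}\det G_{l-1}.$$
By induction, $\det G_l\ge\bar\rho^{\,2kl}\det J_{\mathcal C}$. The claim follows because $G_l\preceq(\Pi_l)_{\mathcal{CC}}^\top J_{\mathcal C}(\Pi_l)_{\mathcal{CC}}$. $\square$

*Proof of Proposition 2.* If $k=1$, take $P=O$. Otherwise consider two indices $i\ne j$ in $\mathcal C$ whose open intervals overlap, and work in their coordinate plane. Overlap means that $\delta=o_i-o_j$ satisfies $|\delta|<r_i+r_j$. Set
$$\alpha=-\frac{\delta(r_i-r_j)}{(r_i+r_j)^2},\qquad\beta=\sqrt{1-\alpha^2},\qquad U=\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}.$$
The characteristic polynomial of $O+UR$ has discriminant
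$$\big(\delta+(r_i-r_j)\alpha\big)^2-4r_ir_j\beta^2=4r_ir_j\Big(\frac{\delta^2}{(r_i+r_j)^2}-1\Big)<0.$$
Shrinking $U$ slightly gives a strict matrix with nonreal eigenvalues.

Strict matrices form an open set. By perturbing the angle in the real normal form, we find a strict $Y$ whose eigenvalues are nonreal and have arguments in $\pi\mathbb Q$. Then $Y^q=sI$ for some $q\ge1$ and $s>0$. Varying the last factor shows that products of strict matrices cover a neighborhood of $sI$.

The positive multiples of such products therefore form a semigroup that contains a neighborhood of $I$. It contains a neighborhood closed under inversion, and hence the whole connected group $GL_2^+(\mathbb R)$. In particular, some product is a positive multiple of the quarter turn.

Extend each of its factors to $\mathbb R^{\mathcal C}$ by setting $U=0$ on the other coordinates. The product then exchanges axes $i$ and $j$ and preserves all other axes. The overlap graph on $\mathcal C$ is connected, so these transpositions generate every permutation, including a $k$-cycle. $\square$

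*Proof of Proposition 3.* At every stage, multiply each coordinate $i\notin\mathcal C$ by $a_i<\rho_*$. These coordinates contribute zero to the sum in Eq. (5), so it suffices to work on $\mathbb R^{\mathcal C}$. There the matrix $D=\operatorname{diag}(a_i)$ is admissible. Take $P$ from Proposition 2, with $q$ factors, and let $\eta$ be the product of its nonzero entries.

**Linear Maps.** Since $D^NP$ permutes the axes in a single cycle,
$$(D^NP)^k=\eta\,\bar\rho^{\,kN}I.$$
This product uses $k(N+q)$ stages. Repeating it periodically gives a rate per stage that tends to $\bar\rho$ as $N\to\infty$.

**ReLU Maps.** Write $x=(\xi,u)$, where $\xi$ is a coordinate with $a_i=\rho_*$. For an integer $j\ge1$, define the positively homogeneous maps
$$\phi_1(\xi,u)=\big(\xi+\|u\|_1/j,\ u\big),\qquad\phi_2(\xi,u)=\big(\xi,\ (u-\xi/j)_+-(-u-\xi/j)_+\big),$$
where the last expression is entrywise. Each is a linear map plus at most $2k$ ReLU units. Each satisfies $\|\phi(x)-x\|\le\sqrt k\,\|x\|/j$.

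Let $Y=O+UR$ be the factor applied last in the product $P^{2k}=\eta^2I$. For large $j$ and $\phi\in\{\phi_1,\phi_2\}$,
$$\|\phi(Yx)-Ox\|\le\Big(\|U\|+\frac{\sqrt k}{j}\|YR^{-1}\|\Big)\|Rx\|\le\|Rx\|.$$
Fix such a $j$. Replacing that factor by $\phi\circ Y$ realizes $\eta^2\phi$ by admissible stages of the required form. Consequently, a fixed number $N_0$ of such stages realizes a positive multiple $F$ of $\phi_2^{\,j}\circ\phi_1^{\,2j}$. Choose $K_0$ with $\|F(x)\|\le K_0\|x\|$.

Consider the cone and the ray
$$\mathcal K=\{\xi<-\|u\|_1\},\qquad\mathcal R=\{\xi\ge0,\ u=0\}.$$
If $x\notin\mathcal K$, then $\phi_1^{\,2j}$ changes the first coordinate to $\xi'=\xi+2\|u\|_1\ge\|u\|_1$. Next, $\phi_2^{\,j}$ soft-thresholds $u$ at level $\xi'$, which sets it to zero. Thus $F(x)\in\mathcal R$.

Take $\Gamma=D^N\circ F$ as one period. It maps the complement of $\mathcal K$ into $\mathcal R$, and $\mathcal R$ is disjoint from $\mathcal K$. Hence every orbit of $\Gamma$ has *at most one* point outside $\mathcal K\cup\mathcal R$.

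On $\mathcal K\cup\mathcal R$ the norm is at most $\sqrt2|\xi|$, and $D^N$ multiplies $\xi$ by $\rho_*^N$. Therefore
$$\Gamma(x)\in\mathcal K\cup\mathcal R\quad\Longrightarrow\quad\|\Gamma(x)\|\le\sqrt2K_0\rho_*^N\|x\|.$$
In the one possible exceptional period, $\|\Gamma(x)\|\le K_0\|x\|$. It follows that
$$\|\Gamma^t(x)\|\le\rho_*^{-N}\big(\sqrt2K_0\rho_*^N\big)^t\|x\|\qquad\text{for all }x\text{ and }t.$$
A period has $N+N_0$ stages, so the rate per stage tends to $\rho_*$ as $N\to\infty$. In both constructions, incomplete periods affect only the constant $K$. $\square$

### B Proofs for PODM

*Proof of Theorem 1.* We first describe one stage near $x^*$. The map $w\mapsto\tilde x$ has inverse $\tilde x\mapsto(2H)^{-1}(2H\tilde x+\nabla f(\tilde x))$. Also
$$z-\gamma\mu x=(1-\gamma\mu)\tilde x-\gamma\nabla f(\tilde x).$$
Both $2H\tilde x+\nabla f(\tilde x)$ and the last expression are gradients of strongly convex $C^2$ functions. Hence $(x,w)\mapsto(x,z)$ is a $C^1$ diffeomorphism. Let $w^*$ be the value that gives $z=z^*$ at $x=x^*$. At this point $y=x^*$ and $\psi=0$.

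For $x\in S$ and $z$ near $z^*$, regularity shows that $y\in S$ is a smooth function of $z_S$ alone, with invertible derivative. The optimality condition of the proximal map gives
$$\psi_S=\nabla(\Phi|_S)(y)+M(y-x)=Q(y-x^*)+M(y-x)+o(\|y-x^*\|).\tag{7}$$
Moreover, $\partial\psi_{S^\perp}/\partial z_{S^\perp}=I/\gamma$. The derivative of $z\mapsto(y,\psi_{S^\perp})$ is thus block triangular and invertible. So the derivative of $w\mapsto(y,\psi_{S^\perp})$ is invertible too.

**Lower Bounds.** Suppose a network attains $\rho$. If an accepted stage has $x$ and $y$ near $x^*$, then $\psi$ is small, and Eq. (1) forces $z$ to be near $z^*$. For starts in $S$ sufficiently near $x^*$, all iterates therefore lie in $S$ and satisfy Eq. (7).

Start at $x^*+tv_i$ with $i\in\mathcal C$. The vectors $(x^l-x^*)/t$ have norm at most $K\rho^l$. By a diagonal argument, they converge for every $l$ along some sequence $t\downarrow0$. By Eq. (7), the limits form an admissible sequence that starts at $v_i$. Since $V(v_i)>0$, Proposition 1(i) gives $\rho\ge\rho_*$.

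Suppose further that each $\mathcal A^l$ is differentiable at $x^*$. The trajectory from $x^*$ is constant and accepted, so $\psi=0$ and $\mathcal A^l(x^*)=w^*$ at every stage. Hence $x^0\mapsto x^l$ is differentiable on $S$ at $x^*$. Its Jacobian $\Pi_l$ satisfies $\|\Pi_l\|\le K\rho^l$. By Eq. (7), the sequence $(\Pi_le)_l$ is admissible for every $e\in S$. Proposition 1(ii) gives $\rho\ge\bar\rho$.

**Upper Bounds.** Fix $\rho\in(\rho_*,1)$, or $\rho\in(\bar\rho,1)$ in the affine case. Lowering $c$ shrinks the intervals $(a_i,b_i)$ continuously. For $c'<c$ close to $c$, all existing overlaps persist, so the slow cluster is unchanged and the relevant rate in Eq. (2) stays below $\rho$. Proposition 3 provides periodic maps $Y_l$ that are admissible for $c'$ and have a rate strictly below $\rho$. We express them in the original coordinates.

Write $e=x-x^*\in S$. By the invertibility shown above, there are matrices $L_1,L_2$ such that, for $\hat e\in S$, the choice $w=w^*+L_1e+L_2\hat e$ yields
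$$(y-x^*,\psi_{S^\perp})=(\hat e,0)+o(\|e\|+\|\hat e\|).$$
Define
$$\mathcal A^l(x)=w^*+L_1e+L_2Y_l(e),$$
and extend it to $\mathbb R^n$ by projecting $x$ onto $S$. This map is affine if $Y_l$ is linear. In general, the identity $t=t_+-(-t)_+$ makes it a ReLU network with one hidden layer of width at most $2n+2k\le4n$.

Eq. (4) implies $\|QY_l(e)\|\le(\|M\|+c)\|Y_l(e)-e\|$. Since $Q\succ0$, this gives $\|e\|=O(\|Y_l(e)-e\|)$. Together with Eq. (7), we obtain
$$y-x^*=Y_l(e)+o(\|e\|),\qquad\|\psi\|\le(c'+o(1))\|y-x\|.$$
These estimates are uniform in $l$, since only finitely many maps occur. Thus every stage starting sufficiently near $x^*$ in $S$ is accepted.

Choose a multiple $N$ of the period with $\|Y_N\circ\dots\circ Y_1(e)\|\le\frac12\rho^N\|e\|$. The $Y_l$ are Lipschitz, so $N$ actual stages differ from this composition by $o(\|e\|)$. For small $e$, they contract the error by at least the factor $\rho^N$, and the intermediate errors are $O(\|e\|)$. Iterating shows that the network attains $\rho$. $\square$

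*Proof of Theorem 2.* Translate so that $\Phi(x)=\frac12x^\top Qx$, and use the unscaled basis $(v_i)$. A stage is now accepted exactly when Eq. (4) holds, and every $y$ is produced by some $w$. Each accepted stage satisfies
$$\Phi(x)-\Phi(y)\ge\langle Qy,x-y\rangle\ge(m-c)\|x-y\|^2.\tag{8}$$

**Lower Bounds.** Start at $v_1$. Accuracy $\varepsilon\le1/4$ requires $\|x^N\|\le1/2$. By Cauchy–Schwarz and Eq. (8),
$$\frac14\le\|x^N-x^0\|^2\le\frac{N\lambda_1}{2(m-c)}.$$

Next, $s_i(b_i-a_i)=2c\lambda_i$. Hence $V(x)\le4c\Phi(x)/\rho_*$, with equality at $v_k$. Starting from $v_k$, Proposition 1(i) gives $\Phi(x^N)\ge\rho_*^{2N}\Phi(x^0)$. These two estimates prove the lower bound on $N(\varepsilon)$.

For a differentiable network, Eq. (8) shows that the origin is fixed by each stage. The Jacobians $\Pi_l$ at the origin then satisfy the hypothesis of Proposition 1(ii) for $l\le N$. In the norm $\sqrt{x^\top Qx}$, we obtain $\bar\rho^{\,N}\le\|\Pi_N\|\le\sqrt\varepsilon$.

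**Upper Bound.** Put $T=Q/(m(1-\sigma^2))$, with eigenvalues $t_i\ge\lambda_i/m$. Expanding squares shows that Eq. (4) is equivalent to
$$\|x-(I+T)y\|\le\sigma\|Ty\|.\tag{9}$$
We use three phases, whose lengths do not depend on $x^0$.

*Phase 1: collect the error in the slowest mode.* Put $\beta=\sigma t_1/(1+t_1)$. Rotate $x$ toward the line $\mathbb Rv_1$ by the angle $\beta$, stopping if the line is reached. Call the result $\hat x$, and set $y=(I+T)^{-1}\hat x$. Then
$$\|x-\hat x\|\le\beta\|\hat x\|\le\sigma\|Ty\|,$$
so Eq. (9) holds. Since $v_1$ belongs to the largest eigenvalue of $(I+T)^{-1}$, that matrix does not increase the angle to $\mathbb Rv_1$. After $\lceil\pi/(2\beta)\rceil=O_\sigma(1+m/\lambda_1)$ stages, the iterate lies on this line.

*Phase 2: climb the spectrum.* Suppose the iterate is a nonzero multiple of $v_i$, and $\lambda_i<\lambda_j\le\tau\lambda_i$. Work in the plane of $v_i$ and $v_j$. Put $\theta=\arcsin\sigma$, and let $B$ be $\cos\theta$ times the rotation by $\theta$. Then $\|B-I\|=\sigma$.

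For $s\in[0,1]$, the matrix $B_s=I+s(B-I)$ has positive definite symmetric part. Thus $I+B_sT=(T^{-1}+B_s)T$ is invertible, and $y=(I+B_sT)^{-1}x$ satisfies Eq. (9).

The matrix $BT$ has trace $(t_i+t_j)\cos^2\theta$ and determinant $t_it_j\cos^2\theta$. By the choice of $\tau$,
$$\frac{(t_i+t_j)\cos\theta}{2\sqrt{t_it_j}}\le\frac{(1+\tau)\sqrt{1-\sigma^2}}{2\sqrt\tau}=:\cos\omega<1,\qquad\omega\in(0,\pi/2).$$
So its eigenvalues are $\zeta$ and $\bar\zeta$, with $\omega\le\arg\zeta<\pi/2$ and $|\zeta|\ge\lambda_i/m$. The angle $\varphi=\arg(1+\zeta)$ satisfies
$$\frac{\sin\omega}{1+m/\lambda_i}\le\varphi<\frac\pi2.$$

After $l$ stages with $s=1$, the $i$-th coordinate is a constant times $|1+\zeta|^{-l}\cos(l\varphi+\varphi_0)$. It vanishes or changes sign within $\lceil\pi/\varphi\rceil$ stages. At the first such stage, the choice $s=0$ would preserve its sign, so some $s\in(0,1]$ makes it zero. We have moved $\mathbb Rv_i$ onto $\mathbb Rv_j$ by $O_{\sigma,\tau}(1+m/\lambda_i)$ fixed linear maps.

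From the current eigenvalue $\lambda<\lambda_k$, always move to the largest eigenvalue not exceeding $\tau\lambda$. This eigenvalue is larger than $\lambda$ and at most $\lambda_k$. Any two consecutive moves multiply $\lambda$ by more than $\tau$. Summing a geometric series, we reach the eigenvalue $\lambda_k$ in
$$O_{\sigma,\tau}\big(m/\lambda_1+\log(2\lambda_k/\lambda_1)\big)$$
stages.

*Phase 3: contract.* On this eigenspace, $y=\rho_*x$ is admissible and multiplies $\Phi$ by $\rho_*^2$. By Eq. (8), the first two phases did not increase $\Phi$. Hence $\lceil\log(1/\varepsilon)/(2\log(1/\rho_*))\rceil$ further stages suffice. $\square$
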